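# Ultrametric Priors and Myopic Optimal Strategies in Two-Type Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each arm of an $n$-armed bandit has one of two known reward distributions, and the types of the arms may be dependent. We ask which priors make myopic strategies optimal, whatever the two distributions and whatever has already been observed. A necessary condition is that the prior be *ultrametric*, a restriction on triples of arms. We show that this condition is also sufficient, for every nonincreasing discount sequence, when $n=3$, when arms are linked only in pairs, and, for every $n$, on an explicit neighborhood of the independent and the exchangeable priors. In these cases at least a fraction $d$ of any current reward given up is never recovered, where $d$ is the total variation distance between the two distributions. Bernoulli examples show that $d$ is sharp and that ultrametricity alone is not sufficient.

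Keywords: **dependent arms, myopic strategies, ultrametrics, ladder variables, Bernoulli distributions**

## 1. Introduction

This paper concerns bandit problems in which every arm is either good, with reward distribution $F_1$, or bad, with reward distribution $F_2$. Banks and Sundaram (1990, 1992) proved that myopic strategies are optimal when the arms are independent and discounting is geometric. Their proof uses the index theorem of Gittins and Jones (1974), which needs both assumptions. We drop both and ask what the prior must satisfy.

We find that the arms must be arranged in nested families, so that news about an outsider never changes the ranking within a family. This condition is necessary for every $n$. It is also sufficient for three arms, and for any number of arms when the prior is close enough to an independent or exchangeable one. For strongly dependent priors on four or more arms our characterization is incomplete: we prove sufficiency when the families are pairs, and show by example that it can fail for larger families.

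The closest earlier results, apart from those of Banks and Sundaram, are due to Feldman (1962) and Rodman (1978), who treat the case of exactly one good arm, and to Berry and Fristedt (1985, Theorem 4.3.9), who treat two independent Bernoulli arms with nonincreasing discounting. Theorem 1 below covers all of these priors. More recent work changes the objective. Chen, Lin and Zhang (2022) allow general utilities in Feldman's two-armed problem. Katehakis, Ross and Zhao (2026), extending Chandrasekaran and Karp (2014), minimize the time needed to find a good arm among independent ones. In all of this work, playing one arm leaves the ranking of the other arms unchanged. The priors that mainly concern us lack this property.

Several of our tools are borrowed. Interchanging the first two plays is Feldman's device, and unnormalized beliefs were used by Rodman. Keener (1985) applied ladder variables to a two-armed bandit. Conditions of the form "the minimum is attained twice" govern greedy algorithms for the valuated matroids of Dress and Wenzel (1990). One counting step in the Appendix is a version of the least action principle for abelian networks (Bond and Levine, 2016).

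Section 2 sets out the model, and Section 3 derives the family structure of ultrametric priors. Section 4 contains the main results. Section 5 gives two Bernoulli examples that mark their limits.

## 2. The Problem

Periods are $t=0,1,2,\dots$, and the set of arms is $N=\{1,\dots,n\}$, $n\ge2$. The distributions $F_1,F_2$ are arbitrary, with finite means $\Gamma_1>\Gamma_2$. Let $d=\sup_A|F_1(A)-F_2(A)|$, which is positive. The set $S$ of good arms is drawn once from a prior $\mu$, and rewards are independent given $S$.

A *strategy* $\sigma$ selects in period $t$ an arm $\sigma^t$ as a measurable function of the history. Let $p_i^t$ be the probability that arm $i$ is good given that history, and put $\Gamma(p)=p\Gamma_1+(1-p)\Gamma_2$. A *discount sequence* $(\alpha_t)$ is nonnegative and summable. The worth of $\sigma$ is

$$W(\sigma)=\sum_{t\ge0}\alpha_t\,\mathbb E_\sigma\,\Gamma(p^t_{\sigma^t}).\tag{2.1}$$

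A strategy is *optimal* if it maximizes $W$, and *myopic* if it always selects an arm with the largest $p_i^t$.

For $x\in(0,\infty)^n$ let

$$\mu_x(S)=\mu(S)\prod_{i\in S}x_i,\qquad m_i(x)=\mu_x(i\text{ good}),\qquad M(x)=\max_i m_i(x),$$

and let $Z(x)$ be the total mass of $\mu_x$. The beliefs $\mu_x/Z(x)$ are the *tilts* of $\mu$. Write $x^{i,c}$ for $x$ with its $i$-th coordinate multiplied by $c$. A reward from arm $i$ with likelihood ratio $c$ takes $x$ to $x^{i,c}$.

Arm $a$ is *ahead of* $b$ at $x$ if $m_a(x)\ge m_b(x)$. It *leads* a set containing it if it is ahead of every member of that set. When no set is named, $N$ is meant.

Unless stated otherwise, $\mu(S)>0$ for all $S$. Given three distinct arms $a,b,l$, let $\langle a\rangle$ be the $\mu_x$-mass of the event that, of these three, only $a$ is good. Let $\langle ab\rangle$ be the mass of the event that only $a$ and $b$ are, and so on. Put

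$$w_{ab|l}=\langle ab\rangle\langle l\rangle,\qquad w_{al|b}=\langle al\rangle\langle b\rangle,\qquad w_{bl|a}=\langle bl\rangle\langle a\rangle.\tag{2.2}$$

We call $\mu$ **ultrametric** if, for every $x$ and every triple, the least of the three numbers (2.2) occurs at least twice. Here are two examples.

(i) Let $\mu$ be a tilt of an exchangeable prior $S\mapsto c(|S|)$. This includes independent arms. The marginals of $\mu_x$ have the same form, so the three numbers are equal.

(ii) Let the arms form independent groups, each as in (i) with $c$ log-convex. A sum of log-convex sequences is log-convex, so two arms $a,b$ of one group are nonnegatively correlated under every tilt. For $l$ outside that group this gives $w_{ab|l}\ge w_{al|b}=w_{bl|a}$. In all other triples the three numbers are equal. Independent pairs, each with any nonnegative correlation, are a special case.

## 3. The structure of ultrametric priors

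Let $s_{ab}=\mu_x(a,b\text{ good})$, with $s_{aa}=m_a$. Then $m_a(x^{b,c})=m_a(x)-(1-c)s_{ab}(x)$. For distinct $i,k,l$ and $c\in(0,1)$, substitution gives

$$(m_l-m_i)(x^{k,c})=(m_l-m_k)(x^{i,c})+(m_k-m_i)(x^{l,c}),\tag{3.1}$$

$$(m_l-m_k)(x^{k,c})\ge(m_l-m_k)(x^{i,c}).\tag{3.2}$$

The two sides of (3.2) differ by $(1-c)(\langle k\rangle+\langle il\rangle)$.

**Lemma 1.** (a) *Given $J\subseteq N$, $p\in(0,1)$ and the coordinates outside $J$, the coordinates in $J$ can be chosen so that $m_i/Z=p$ for all $i\in J$. They tend to zero with $p$.*

(b) *If $m_a=m_b=m_l$, the numbers (2.2) are ordered as $s_{ab},s_{al},s_{bl}$ are.*

*Proof.* (a) By full support, $\log Z-p\sum_{i\in J}\log x_i$ tends to infinity with the norm of $(\log x_i)_{i\in J}$. A minimizer satisfies the required equations. The odds that $i$ is good are at least $x_i\min\mu/\max\mu$, which gives the second claim.

(b) From $m_b=m_l$ we get $\langle l\rangle-\langle b\rangle=\langle ab\rangle-\langle al\rangle=s_{ab}-s_{al}$. The difference $w_{ab|l}-w_{al|b}$ has the sign of this number. □

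For the rest of this section $\mu$ is ultrametric. The numbers (2.2) are polynomials in $x$, and the product of their three differences vanishes. Hence two of them are identical. Either all three are identical or, after relabeling, $w_{ab|l}\ge w_{al|b}\equiv w_{bl|a}$, with strict inequality somewhere. In the latter case we write $ab|l$. A triple carries at most one such relation.

A *family* is a nonempty set $B\subseteq N$ such that $ab|l$ for all distinct $a,b\in B$ and all $l\notin B$. Singletons and $N$ are families.

**Lemma 2.** *Two families that meet are nested. Moreover, $jk|l$ if and only if some family contains $j$ and $k$ but not $l$.*

*Proof.* If $a\in B\cap B'$, $b\in B\setminus B'$ and $b'\in B'\setminus B$, then both $ab|b'$ and $ab'|b$, which is impossible.

Next take any four arms. Fix the other coordinates so that, for each relation $ab|l$ among the four, $w_{ab|l}-w_{al|b}$ remains a nonzero polynomial. It equals $x_ax_bx_l$ times a polynomial in the fourth coordinate, so it is positive when the four coordinates are small. By Lemma 1, there is therefore a point at which, within these four arms,

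$$ab|l\iff s_{ab}>s_{al}=s_{bl},$$

and the least $s$ in each triple occurs at least twice.

It suffices to show that $B=N\setminus\{l:jk|l\}$ is a family. Let $l\notin B$ and $a\in B\setminus\{j,k\}$, and use the four arms $j,k,a,l$. Since $jk|a$ fails, $s_{ja}\ge s_{jk}>s_{jl}$, so $ja|l$. Thus $ja|l$ for every $a\in B\setminus\{j\}$. For distinct $a,b\in B\setminus\{j\}$, the four arms $j,a,b,l$ give $s_{ab}\ge\min(s_{ja},s_{jb})>s_{jl}=s_{al}=s_{bl}$. Hence $ab|l$. □

Let $\rho_{ab}=\mu_x(a\text{ good},b\text{ bad})/\mu_x(a\text{ bad},b\text{ good})$. Arm $a$ is ahead of $b$ exactly when $\rho_{ab}\ge1$.

**Lemma 3.** (a) *For $l\ne a,b$, the ratio $\rho_{ab}$ does not depend on $x_l$ unless some family contains $l$ and exactly one of $a,b$. In particular, the ranking within a family does not depend on outside coordinates.*

(b) *If a family contains $a$ but not $b$, then $\rho_{ab}$ is nondecreasing in the coordinates of that family.*

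(c) *If $k$ leads at $x$, $i\ne k$ and $c\in(0,1)$, then at $x^{i,c}$ arm $k$ leads the smallest family containing $i$ and $k$.*

*Proof.* The ratio $\rho_{ab}=(\langle a\rangle+\langle al\rangle)/(\langle b\rangle+\langle bl\rangle)$ is proportional to $x_a/x_b$. Its derivative in $x_l$ has the sign of $w_{al|b}-w_{bl|a}$. That sign can be positive only if $al|b$, and negative only if $bl|a$. Now apply Lemma 2. □

The *height* $h$ of $\mu$ is the number of inclusions in a longest strictly increasing chain of families. Thus $h\le n-1$, with $h=1$ in example (i) and $h\le2$ in example (ii).

## 4. When myopic strategies are optimal

Consider two conditions on an ultrametric prior.

**(C1)** Some tilt $\nu$ satisfies $\nu(S)\le K\nu(S')$ whenever $|S|=|S'|$, where $\log K=\frac15(2n)^{1-h}$.

**(C2)** No family other than $N$ has more than two arms.

Let $\mathcal M$ be the closure of the set of ultrametric priors satisfying (C1) or (C2). It is invariant under tilting. It contains all independent priors and all tilts of exchangeable priors, with or without full support.

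**Theorem 1.** *Let $\mu\in\mathcal M$ and let $(\alpha_t)$ be nonincreasing. For every myopic strategy $\sigma^m$ and every strategy $\sigma$,*

$$W(\sigma^m)-W(\sigma)\ \ge\ d\sum_{t\ge0}\alpha_t\,\mathbb E_\sigma\Big[\max_i\Gamma(p_i^t)-\Gamma(p^t_{\sigma^t})\Big].\tag{4.1}$$

*In particular, a strategy is optimal if and only if it acts myopically, almost surely, in every period with $\alpha_t>0$.*

**Theorem 2.** *Let $\alpha_1>0$ and $\sum t\alpha_t<\infty$. If $\mu$ has full support and is not ultrametric, then for some tilt of $\mu$ and some $F_1,F_2$ no myopic strategy is optimal.*

Since (C2) is automatic when $n\le3$, the two theorems combine as follows.

**Corollary.** *Let $\mu$ have full support. Suppose that $n\le3$, or that some tilt $\nu$ satisfies $\log[\nu(S)/\nu(S')]\le\frac15(2n)^{2-n}$ whenever $|S|=|S'|$. Then myopic strategies are optimal for all tilts, all $F_1,F_2$ and all nonincreasing discount sequences if and only if $\mu$ is ultrametric.*

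The proof of Theorem 1 has three steps. Interchanging two plays gives a recursion for the losses from starting with each arm. We first solve a version of this recursion in which all news is bad (Lemma 4). We then show that the solution has a monotonicity property (Lemma 5). A factorization of the likelihood ratio process restores the good news, and the monotonicity keeps the losses nonnegative (Lemma 6).

Let $C$ be a finite unordered list of numbers in $(0,1)$, with repeated entries counted separately. Put $e(C)=1$ if $C$ is empty and $e(C)=0$ otherwise. Define commuting operators

$$E_af(x,C)=\sum_{c\in C}f(x^{a,c},C-c).$$

**Lemma 4.** *If $\mu$ is ultrametric, there are continuous functions $\gamma_j(x,C)$, vanishing whenever $j$ leads at $x$, such that for all $j,k$*

$$\gamma_j-\gamma_k=(m_k-m_j)e+E_k\gamma_j-E_j\gamma_k.\tag{4.2}$$

*Proof.* For the empty list take $\gamma_j=M-m_j$. Suppose the functions are defined for lists shorter than $C$, and call the right side of (4.2) $\Delta_{jk}$. Then

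$$\Delta_{jk}+\Delta_{kl}+\Delta_{lj}=E_k\Delta_{jl}+E_l\Delta_{kj}+E_j\Delta_{lk}=0.$$

Indeed, the terms with two operators cancel in pairs, and the rest cancel by (3.1). It is now enough to show that $\Delta_{jk}=0$ when $j$ and $k$ both lead. For then $\gamma_j=\Delta_{jk}$, with $k$ any leader, is well defined and continuous, and it satisfies (4.2).

We use the following claim, for lists $C'$ shorter than $C$. Let $B$ be a family, led by $a$ at $z$ and by $a'$ at $z'$. Suppose that the types of $(a,N\setminus B)$ have the same joint masses under $\mu_z$ as the types of $(a',N\setminus B)$ have under $\mu_{z'}$. Then $\gamma_a(z,C')=\gamma_{a'}(z',C')$.

The claim is proved by induction on the length of $C'$. If $a$ leads at $z$, then $a'$ leads at $z'$ and both sides vanish. Otherwise some $l\notin B$ leads at both points. At $z$ we have

$$\gamma_a=(m_l-m_a)e+E_l\gamma_a-E_a\gamma_l,$$

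and likewise for $a'$ at $z'$. The first terms agree. The second terms agree by induction and Lemma 3(a). For the third terms, let $B'$ be the smallest family containing $B$ and $l$. By Lemmas 2 and 3(c), $l$ leads $B'$ at both $z^{a,c}$ and $(z')^{a',c}$. The types of $N\setminus B$ have the same masses at these two points. So the induction hypothesis applies to $B'$, with $l$ as its leader at both points.

Now let $j,k$ both lead at $x$, and let $B$ be the smallest family containing them. By Lemma 3(a), $\rho_{jk}$ stays equal to one as the coordinates outside $B$ vary. Comparing coefficients, the joint masses of the types of $(j,k,N\setminus B)$ are symmetric in $j$ and $k$. Lemma 3(c) and the claim give $\gamma_j(x^{k,c},C-c)=\gamma_k(x^{j,c},C-c)$. Hence $\Delta_{jk}=0$. □

**Lemma 5.** *Under (C1) or (C2), $\gamma_j(x,C)/x_j$ is nonnegative and nonincreasing in $x_j$.*

This is the only step that uses (C1) or (C2), and its proof is in the Appendix. Informally, it says that forcing a run of plays on arm $j$ is still costly when we condition on $j$ being bad.

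For the next lemma let $F_1,F_2$ be mutually absolutely continuous. Let $L_1,L_2,\dots$ be independent copies of $dF_1/dF_2$ under $F_2$, and put $\Lambda_t=L_1\cdots L_t$, $\Lambda_0=1$. Let $V(x,T)/Z(x)$ be the largest expected number of plays of good arms in $T$ periods, starting from the belief $\mu_x/Z(x)$. All functions of $(x,T)$ are zero for $T\le0$. With $P_jf(x,T)=\mathbb Ef(x^{j,L_1},T-1)$, the loss from starting with arm $j$ is

$$G_j=(I-P_j)V-m_j1_{\{T\ge1\}}.$$

The optimality equation says that $\min_jG_j=0$. Let $\chi=1_{\{T=1\}}$. Since $\mathbb EL_1=1$ and $m_j$ is affine in $x_k$,

$$(I-P_k)G_j-(I-P_j)G_k=(m_k-m_j)\chi.\tag{4.3}$$

By induction on $T$, (4.3) and $\min_jG_j=0$ determine the $G_j$ uniquely.

**Lemma 6.** *Under (C1) or (C2), $G_j(x,T)\ge d\,(M(x)-m_j(x))$ for all $T\ge1$.*

*Proof.* Let $\tau=\inf\{t\ge1:\Lambda_t<1\}$ and $\tau'=\inf\{t\ge1:\Lambda_t\ge1\}$. Define

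$$D_jf=\mathbb E[f(x^{j,\Lambda_\tau},T-\tau);\tau<\infty],\qquad U_jf=\mathbb E[f(x^{j,\Lambda_{\tau'}},T-\tau');\tau'<\infty],$$

$$H_jf=\sum_{t\ge0}\mathbb E[f(x^{j,\Lambda_t},T-t);\tau>t].$$

Also put $a_1(t)=\mathbb E[\Lambda_t;\tau>t]$, $a_2(t)=\mathbb P(\tau>t)$ and $A_if=\sum_ta_i(t)f(x,T-t)$. For each $T$, every function used here is bounded by a multiple of $Z(x)$, and every sum is finite. All the operators commute, by Fubini's theorem.

Telescoping gives $H_j(I-P_j)=I-D_j$. Reversing $L_1,\dots,L_t$ preserves $\Lambda_t$ and turns $\{\tau>t\}$ into the event that $\Lambda_t\ge\Lambda_s$ for all $s\le t$. This is the duality lemma of Feller (1971, Section XII.2). Splitting at successive weak records gives $H_j=\sum_{r\ge0}U_j^r$. Hence

$$H_j(I-U_j)=I,\qquad I-P_j=(I-U_j)(I-D_j).\tag{4.4}$$

Note that $H_j$ acts as $A_1$ on functions proportional to $x_j$, and as $A_2$ on functions free of $x_j$.

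Let $(c_q,\tau_q)$, $q\ge1$, be independent copies of $(\Lambda_\tau,\tau)$, and set

$$g_j(x,T)=\sum_{r\ge0}\frac1{r!}\,\mathbb E\big[\gamma_j(x,(c_1,\dots,c_r));\ \tau_1+\dots+\tau_r=T-1\big].$$

The expectations exist because (4.2) gives $|\gamma_j|\le2^rr!\,Z$ for lists of length $r$. Equation (4.2) becomes

$$(I-D_k)g_j-(I-D_j)g_k=(m_k-m_j)\chi.$$

Put $\tilde G_j=A_1A_2(I-U_j)g_j$. For $j\ne k$,

$$m_k-m_j=\mu_x(k\text{ good},j\text{ bad})-\mu_x(j\text{ good},k\text{ bad}).\tag{4.5}$$

Each term is proportional to one of $x_j,x_k$ and free of the other. So $A_1A_2(I-U_j)(I-U_k)$ fixes $(m_k-m_j)\chi$, and by (4.4) the $\tilde G_j$ satisfy (4.3). A leader remains a leader when its own coordinate rises, so $\tilde G_j=0$ wherever $j$ leads.

Suppose $f/x_j$ is nonincreasing in $x_j$. Fix $x$ and define $\bar f(x^{j,c},T)=cf(x,T)$. At $x$ we have $U_jf\le U_j\bar f$ for every $T$, and therefore

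$$A_1(I-U_j)f\ge A_1(I-U_j)\bar f=f.$$

In the same way, $A_2(I-U_j)f\ge f$ if $f$ is nonincreasing in $x_j$. Now $g_j=(M-m_j)\chi+g_j1_{\{T\ge2\}}$. The first summand is nonincreasing in $x_j$ by (4.5), and Lemma 5 applies to the second. Thus

$$\tilde G_j\ge A_1[(M-m_j)\chi]+A_2[g_j1_{\{T\ge2\}}]\ge a_1(T-1)(M-m_j).$$

It follows that $\min_j\tilde G_j=0$, and so $\tilde G_j=G_j$.

It remains to show that $a_1(t)\ge d$. We have $a_1(0)=1$, and

$$a_1(t+1)-a_2(t+1)=\mathbb E[(\Lambda_{t+1}-1)^+;\tau>t]\ge\mathbb E[\Lambda_{t+1}-1;\tau>t]=a_1(t)-a_2(t).$$

Finally, $a_1(1)-a_2(1)=\mathbb E(L_1-1)^+=d$. □

*Proof of Theorem 1.* For any belief $\nu$ and any $F_1,F_2$, let $v(\nu,T)$ be the largest expected number of plays of good arms in $T$ periods. Let $\ell_j(\nu,T)$ be the loss from having to start with $j$. These quantities are continuous in $(\nu,F_1,F_2)$ for total variation, because the payoffs of all strategies are uniformly Lipschitz. Mixing each of $F_1,F_2$ with a small amount of the other makes them mutually absolutely continuous. Hence Lemma 6 gives, for all $F_1,F_2$, all $\nu\in\mathcal M$ and all $T\ge1$,

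$$\ell_j(\nu,T)\ge d\,\big[\max_i\nu(i\text{ good})-\nu(j\text{ good})\big].\tag{4.6}$$

Every leader $k$ has $\ell_k=0$. To see this, tilt $\nu$ slightly in favor of $k$. By (4.5), the only leaders left are arms whose type almost surely equals that of $k$, and these all have the same loss. By (4.6) that loss is zero. Now let the tilt vanish.

The posterior $\nu^t$ is a limit of tilts of $\mu$, so it lies in $\mathcal M$. Telescoping the optimality equation gives

$$v(\mu,T)-\mathbb E_\sigma\sum_{t<T}p^t_{\sigma^t}=\sum_{t<T}\mathbb E_\sigma\,\ell_{\sigma^t}(\nu^t,T-t).$$

The right side is zero for $\sigma^m$, and (4.6) bounds it below for $\sigma$. Multiply by $(\Gamma_1-\Gamma_2)(\alpha_{T-1}-\alpha_T)\ge0$ and sum over $T\ge1$ to obtain (4.1). QED

*Proof of Theorem 2.* Suppose $w_{12|3}<\min(w_{13|2},w_{23|1})$ at some point. Changing $x_1,x_2,x_3$ multiplies these numbers by a common factor. It also keeps the probability that any other arm is good bounded away from one. By Lemma 1 there is thus a tilt under which the leaders are exactly arms 1, 2, 3, each good with probability $p$, and

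$$s_{12}<\min(s_{13},s_{23}).$$

Here we normalize so that $Z=1$.

Let both types pay 0 with probability $1-\varepsilon$. Let $F_1$ pay $\pm1$ with probabilities $\varepsilon(1\pm\eta)/2$, and let $F_2$ pay $\pm1$ with probability $\varepsilon/2$ each. Let $R_i$ be the expected largest posterior probability after one nonzero reward from arm $i$. It does not depend on $\varepsilon$. Fix $\eta>0$ so small that the leader after such a reward is still among 1, 2, 3. Then, for $i\le3$,

$$R_i=p+\tfrac\eta2\big(p-\min_{l\le3}s_{il}\big),$$

so $R_1>R_3$.

Under every strategy, the number of nonzero rewards before period $t$ is binomial $(t,\varepsilon)$, independently of the types and of the signs of those rewards. Let $\beta_0,\beta_1,\beta_2$ be the $\alpha$-weighted sums of the probabilities that this number is zero, one, and at least two. A strategy that plays $i$ until the first nonzero reward, and is myopic afterwards, has an expected discounted number of good plays in

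$$[\beta_0p_i^0+\beta_1R_i,\ \ \beta_0p_i^0+\beta_1R_i+\beta_2].$$

We have $\beta_1\ge\alpha_1\varepsilon$, while $\beta_2/\varepsilon\to0$ as $\varepsilon\to0$ by dominated convergence. Fix $\varepsilon$ with $\beta_1(R_1-R_3)>\beta_2$. The interval for $i=1$ then lies strictly above that for $i=3$. This persists after a small tilt that makes arm 3 the only leader. Every myopic strategy then plays arm 3 until the first nonzero reward, and so is not optimal. QED

## 5. Two Bernoulli examples

Let good and bad arms pay 1 with probabilities $q_1$ and $q_2$, and 0 otherwise.

The first example shows that neither the constant $d$ nor the monotonicity of $(\alpha_t)$ can be improved upon. Take $q_1\in(0,1)$ and $q_2=0$, so that $d=q_1$. Let the arms be independent, with only arms 1 and 2 possibly good. Let the prior odds of arm 2 be $(1-d)^{s+1}$ times those of arm 1.

One myopic strategy $\sigma^m$ stays with any arm that succeeds. Absent a success, it plays arm 1 through period $s$ and arm 2 in period $s+1$. Let $\sigma$ reverse these last two plays, so that it is non-myopic only in period $s$. Let $\pi$ be the probability of no success before period $s$, and let $p>p'$ be the beliefs about the two arms in that event. The strategies have equal expected rewards outside periods $s$ and $s+1$, and

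$$W(\sigma^m)-W(\sigma)=\pi q_1(p-p')\,[\alpha_s-(1-d)\alpha_{s+1}].$$

If $\alpha_s=\alpha_{s+1}$, this is equality in (4.1). If $\alpha_s<\alpha_{s+1}$, it is negative for small $d$. In that case no myopic strategy is optimal, since Theorem 1, applied to finite horizons, shows that all of them earn the same expected reward in each period.

The second example shows that ultrametricity alone is not sufficient. Put $u=11/10$, $q_2=(u+1)/(u^2+u+1)$ and $q_1=uq_2$. Score a success $+1$ and a failure $-2$. The likelihood ratio of a run of rewards is then $u$ raised to its score.

Take an undiscounted horizon $T$. Arms 1 to 4 form a group in which a set $S$ of good arms has weight $c_{|S|}$, multiplied by $\zeta<1$ if $4\in S$, where

$$(c_0,\dots,c_4)=(1,\ \varepsilon^2,\ \varepsilon^3,\ \varepsilon^3,\ b/\zeta).$$

There are $T$ further arms, independent of each other and of the group, each with odds $bu^{-3/2}$ of being good. For small $\varepsilon$ the sequence $c$ is log-convex, so the prior is ultrametric by example (ii).

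As $\varepsilon\to0$, the posterior odds of each arm in the group tend to $b$ times $u$ raised to the group's total score. For small $\varepsilon$, a myopic strategy therefore stays in the group while this total is at least $-1$, and then leaves it permanently.

For $r=1,2$, let $\sigma_r$ play arms 1, 2, 3 in turn, each until its own score is negative, and leave the group once their total score is below $-r$. Afterwards it plays myopically among the other arms. Then $\sigma_1$ is myopic. Let $\sigma$ play arm 4 first, leave after a failure, and follow $\sigma_2$ after a success. Both $\sigma$ and $\sigma_1$ leave when the group's total falls below $-1$. They are therefore worth the same if the group is all good or all bad.

On a bad arm, $-u/(u+1)$ raised to the score is a martingale, bounded until the score first becomes negative. By optional stopping, the first negative score is $-1$ or $-2$ with probabilities $\pi_1=1/(u+1)$ and $\pi_2=u/(u+1)$. By Wald's identity it takes $\lambda=(u^2+u+1)/(u^2-1)$ plays on average. On a good arm the two probabilities are $\pi_1/u$ and $\pi_2/u^2$.

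Ignore the horizon for the moment. Let $y_r$ be the expected number of plays that $\sigma_r$ spends on bad arms of the group, summed over the configurations $\{1\},\{2\},\{3\}$. Then

$$y_1=\lambda\big[2+\pi_1(1+u^{-1})\big],\qquad y_2=y_1+\lambda\big[\pi_2(1+u^{-2})+2\pi_1^2u^{-1}\big].$$

The corresponding sum for $\sigma$ is $3+q_2y_2$, and

$$3+q_2y_2<45.79<45.85<y_1.$$

The gap persists for a large finite $T$. With $T$ fixed, take $b$ large and $\zeta$ small, so that bad outside arms and the configuration $\{4\}$ contribute too little to close it. The gain from $\sigma$ is then of order $\varepsilon^2$, while configurations with two or three good arms have weight $O(\varepsilon^3)$. For small $\varepsilon$, the myopic strategy $\sigma_1$ is not optimal.

## Appendix

*Proof of Lemma 5.* Fix $j$ and write $f^\circ=f-x_j\,\partial f/\partial x_j$. This operation commutes with the substitutions $x\mapsto x^{a,c}$, and $m_a^\circ=\mu_x(a\text{ good},j\text{ bad})$.

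Call $x$ *generic* for $C$ if no two arms tie at any point obtained from $x$ by applying some of the entries of $C$ to arms. The other points lie in the zero set of a nonzero polynomial. Near a generic point, each $\gamma_i(\cdot,C)$ is a polynomial. It suffices to prove that

$$\gamma_j^\circ\ge0\quad\text{at generic points.}\tag{A1}$$

Indeed, $\gamma_j/x_j$ is then nonincreasing along almost every line parallel to the $j$-th axis, and by continuity along all of them. It vanishes for large $x_j$, so it is nonnegative. All points below are generic for the entries not yet applied.

**Case (C2).** We use induction on the length of $C$. If $j$ leads there is nothing to prove, so let $k\ne j$ lead at $x$. If the smallest family containing $j$ and $k$ is $N$, then Lemma 3(c) and (4.2) give

$$\gamma_j=(m_k-m_j)e+E_k\gamma_j,\tag{A2}$$

and (A1) follows by induction.

Otherwise $\{j,k\}$ is a family. Put

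$$\psi_c(x,C')=\gamma_j(x^{k,c},C')-\gamma_k(x^{j,c},C'),$$

so that $\gamma_j(x,C)=(m_k-m_j)e+\sum_{c\in C}\psi_c(x,C-c)$. We show, by a second induction over lists $C'$ shorter than $C$, that $\psi_c^\circ\ge0$ wherever $k$ is ahead of $j$.

If $k$ leads at $x^{j,c}$, then $\psi_c=\gamma_j(x^{k,c},C')$ and the first induction applies. If not, some $l\notin\{j,k\}$ leads there. By (3.1), (3.2) and Lemma 3(a), $l$ also leads at $x^{k,c}$. The smallest family containing $l$ and either $j$ or $k$ is $N$. So the analogue of (A2), with leader $l$, applies to both terms of $\psi_c$. Subtracting and using (3.1),

$$\psi_c=(m_k-m_j)(x^{l,c})\,e+E_l\psi_c.$$

Lowering $x_l$ keeps $k$ ahead of $j$, so the second induction applies.

**Case (C1).** We may assume $h\ge2$, since otherwise (C2) holds. Replacing $\mu$ by a tilt, assume $\mu(S)\le K\mu(S')$ whenever $|S|=|S'|$. Then $K^{6n}\le\exp(3/5)<2$, and

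$$a\text{ ahead of }b\text{ at }x\ \Longrightarrow\ x_b\le Kx_a.\tag{A3}$$

Let $\{j\}=B_0\subset B_1\subset\cdots$ be the families containing $j$. Define *layers* $N_0=\{j\}$ and $N_s=B_s\setminus B_{s-1}$. A family meeting both $N_s$ and $N_t$, with $s<t$, contains $B_s$ by Lemma 2. It therefore belongs to this chain and contains $B_t$. By Lemma 3(a), the ranking within a layer depends only on the coordinates of that layer.

Each of the $r!$ orderings $c_1,\dots,c_r$ of $C$ defines a *path* $y^0=x,y^1,\dots,y^r$, in which step $q$ multiplies the current leader's coordinate by $c_q$. The path *avoids* an arm if that arm leads at none of $y^0,\dots,y^r$. Put

$$\omega_i(y)=\mu_y(\text{the leader at }y\text{ is good, and }i,j\text{ are bad}).$$

Let $Y_i(x,C)$ be the sum of $\omega_i(y^r)$ over the paths that avoid $i$. Let $Y_{ik}(x,C)$ be the same sum over the paths that avoid both $i$ and $k$.

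Suppose that, at $x$, arm $i\in N_s$ leads $B_s$ and arm $k\in N_t$ leads $N$, where $t>s$. Steps 1 to 3 prove that, for $c\in(0,1)$,

$$Y_k(x^{i,c},C)\le2\,Y_{ik}(x^{k,c},C).\tag{A4}$$

*Step 1: counting paths.* Put $z=x^{i,c}$. Write $z[\xi]$ for $z$ with the coordinates outside $B_t$ replaced by $\xi$. By Lemma 3, $k$ leads $B_t$ at every $z[\xi]$. Call $\xi$ *live* if $k$ does not lead $N$ there. Let $\kappa(\xi,C)$ be the number of paths from $z[\xi]$ that avoid $k$.

For $u>t$, let $\hat E_u$ act as $E_a$, where $a$ leads the layer $N_u$. Let $\hat E_tf(\xi,C)=\sum_{c'\in C}f(\xi,C-c')$. These operators commute, and they agree on $e$. We claim that

$$\kappa\le e+\hat E_u\kappa\qquad(u\ge t),\tag{A5}$$

with equality if $u>t$ and the leader of $N_u$ is ahead of $k$ at $z[\xi]$.

If $\xi$ is not live, then $\kappa=0$ and the claim is clear. Otherwise the overall leader lies in a layer $N_v$ with $v>t$, and $\kappa=e+\hat E_v\kappa$. Let $u\ne v$. By Lemma 3(a,b), the moves made by $\hat E_u$ keep the leader of $N_v$ ahead of $k$. Induction on the length of $C$ therefore gives

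$$\hat E_v\kappa\le\hat E_v(e+\hat E_u\kappa)=\hat E_u(e+\hat E_v\kappa)=\hat E_u\kappa.$$

If $u>t$ and the leader of $N_u$ is ahead of $k$, it stays ahead under $\hat E_v$, and the inequality is an equality. This proves the claim.

Call a path from $x^{k,c}$ live if its coordinates outside $B_t$ are live throughout. Each step of a path either leaves those coordinates unchanged or lowers the leader of some layer $N_u$ with $u>t$. Iterating (A5) shows that there are at least as many live paths from $x^{k,c}$ as there are paths from $z$ that avoid $k$.

*Step 2: live paths avoid $i$, $k$ and $j$.* If $\xi$ is live, some $l\notin B_t$ is strictly ahead of $k$ at $z[\xi]$. Apply (3.1) and (3.2) at $x[\xi]$, where $k$ is ahead of $i$ whatever the outside coordinates. They show that $l$ is strictly ahead of both $i$ and $k$ at $x^{k,c}[\xi]$. By Lemma 3(b), this survives any further lowering of coordinates in $B_t$. So a live path avoids $i$ and $k$. By Lemma 3(a), the first member of $B_s$ to lead would have to be $i$. Hence the path avoids $j$ as well.

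*Step 3: comparing weights.* Take a path from $z$ that avoids $k$, ending at $z'$, and a live path from $x^{k,c}$, ending at $y'$. Neither path moves $i$, $j$ or $k$. By (A3), all coordinates are at most $Kx_k$, and a live $\xi$ has a coordinate of at least $x_k/K$. So at every point of either path the leader's coordinate lies in

$$J=[K^{-2}x_k,\ Kx_k].$$

Call an entry $c'<K^{-3}$ of $C$ *severe*. An arm that receives it ends in $c'J$ and never leads again. An arm that starts in $J$ and receives no severe entry ends in $[K^{-5}x_k,Kx_k]$. An arm that starts below $J$ does not move.

Define a permutation $\phi$ of $N\setminus\{i,j,k\}$, from the first path to the second, as follows. Match arms that receive the same severe entry, and match the two final leaders. Fix the arms that start below $J$, and match the rest arbitrarily. If $i\ne j$, also put $\phi(i)=k$, noting that $z'_i=cx_i\le Ky'_k$.

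Then $z'_a\le K^6y'_{\phi(a)}$ for all $a\ne j,k$. The map $S\mapsto\phi(S)$ sends the sets counted in $\omega_k(z')$ injectively to sets of the same size counted in $\omega_i(y')$. Hence $\omega_k(z')\le K^{6n}\omega_i(y')\le2\omega_i(y')$. With Steps 1 and 2, this proves (A4).

*Step 4: summing the errors.* Let $i\in N_s$ lead $B_s$ at $x$. Until $i$ leads $N$, it continues to lead $B_s$ along any path, and the overall leader lies in a higher layer. Iterating (4.2) with the current leader gives

$$\gamma_i(x,C)=\sum_{\text{paths avoiding }i}(M-m_i)(y^r)\ -\ \sum\gamma_k\big((y^q)^{i,c},C'\big).\tag{A6}$$

The second sum runs over initial segments $y^0,\dots,y^q$, $q<r$, that avoid $i$, and over the next entry $c$. In it, $k$ is the leader at $y^q$ and $C'$ is the list that remains.

Put $\eta_h=0$ and $\eta_s=K^2-1+2n\eta_{s+1}$ for $1\le s<h$. We prove by downward induction on $s\ge1$ that

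$$|\gamma_i^\circ(x,C)|\le\eta_sY_i(x,C)\quad\text{if }i\in N_s\text{ leads }B_s\text{ and }\max_ax_a\le Kx_i.\tag{A7}$$

If $B_s=N$, the left side is zero. Now let $s\ge0$ with $B_s\ne N$, and assume (A7) for the higher layers.

In a term of the second sum in (A6), $k\in N_t$ for some $t>s$. By Lemma 3(c) and (A3), $k$ satisfies the hypotheses of (A7) at $(y^q)^{i,c}$. So (A7) and (A4) give

$$\big|\gamma_k^\circ\big((y^q)^{i,c},C'\big)\big|\le2\eta_{s+1}Y_{ik}\big((y^q)^{k,c},C'\big).$$

When these bounds are added, a complete path avoiding $i$ is counted once for each $q$ whose leader never leads again. There are at most $n$ such $q$. Thus the second sum contributes at most $2n\eta_{s+1}Y_i(x,C)$ in absolute value to $\gamma_i^\circ$.

Suppose $s\ge1$ and $\max_ax_a\le Kx_i$. Let $l$ lead at the endpoint $y$ of a path avoiding $i$. Then $K^{-1}\le y_i/y_l\le K$. In

$$(m_l-m_i)^\circ(y)=\omega_i(y)-\mu_y(i\text{ good},\ l,j\text{ bad}),$$

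the ratio of the second term to the first therefore lies in $[K^{-2},K^2]$. So the first sum in (A6) contributes at most $(K^2-1)Y_i$ in absolute value. This proves (A7).

Finally let $s=0$, so that $i=j$. The first sum in (A6) contributes exactly $Y_j$, and hence $\gamma_j^\circ\ge(1-2n\eta_1)Y_j$. Since $K^2-1\le\frac52\log K$,

$$2n\eta_1=(K^2-1)\sum_{t=1}^{h-1}(2n)^t\le5\,(2n)^{h-1}\log K=1.$$

This proves (A1). QED

## References

Banks, J. and R. Sundaram (1990) A class of bandit problems yielding myopic optimal strategies, Rochester Center for Economic Research Working Paper No. 239.

Banks, J. and R. Sundaram (1992) A class of bandit problems yielding myopic optimal strategies, *Journal of Applied Probability* 29:625–632.

Berry, D. and B. Fristedt (1985) *Bandit Problems: Sequential Allocation of Experiments.* London: Chapman and Hall.

Bond, B. and L. Levine (2016) Abelian networks I. Foundations and examples, *SIAM Journal on Discrete Mathematics* 30:856–874.

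Chandrasekaran, K. and R. Karp (2014) Finding a most biased coin with fewest flips, *Proceedings of the Conference on Learning Theory*; arXiv:1202.3639.

Chen, Z., Y. Lin and J. Zhang (2022) A confirmation of a conjecture on the Feldman's two-armed bandit problem, arXiv:2206.00821.

Dress, A. and W. Wenzel (1990) Valuated matroids: a new look at the greedy algorithm, *Applied Mathematics Letters* 3(2):33–35.

Feldman, D. (1962) Contributions to the "two-armed bandit" problem, *Annals of Mathematical Statistics* 33:847–856.

Feller, W. (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. New York: Wiley.

Gittins, J. and D. Jones (1974) A dynamic allocation index for the sequential design of experiments, in *Progress in Statistics* (eds. J. Gani et al.), pp. 241–266. Amsterdam: North-Holland.

Katehakis, M., S. Ross and T. Zhao (2026) Finding a population having the better distribution: theory and sequential search, arXiv:2612.41060.

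Keener, R. (1985) Further contributions to the "two-armed bandit" problem, *Annals of Statistics* 13:418–422.

Rodman, L. (1978) On the many-armed bandit problem, *Annals of Probability* 6:491–498.
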